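Claude

*Autonomous unpublished manuscript*

Mathematical Analysis

# A short proof of the curvelet sparsity of Fourier Integral Operators

**Une preuve courte de la parcimonie des opérateurs intégraux de Fourier en curvelets**

**Abstract**

Candès and Demanet showed that the curvelet matrix of a Fourier Integral Operator of order zero decays rapidly away from a shifted diagonal. We prove this with one non-stationary phase estimate and one pointwise inequality. The phase is assumed nondegenerate and subject to the usual uniform derivative bounds. The coarse scale columns need a regularity condition at zero frequency, and for real curvelets a second diagonal is allowed unless the phase is odd. Examples show that none of these three provisos can be dropped.

**Résumé**

Candès et Demanet ont montré que la matrice en curvelets d'un opérateur intégral de Fourier d'ordre zéro décroît rapidement hors d'une diagonale décalée. Nous le démontrons par une seule estimation de phase non stationnaire et une inégalité ponctuelle. La phase est non dégénérée et vérifie les bornes uniformes usuelles. Les colonnes d'échelle grossière demandent une condition de régularité à la fréquence nulle, et pour les curvelets réelles on admet une seconde diagonale si la phase n'est pas impaire. Aucune de ces trois réserves ne peut être omise.

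## 1. Introduction

The subject of this Note is the theorem of Candès and Demanet [2,3] on Fourier Integral Operators (FIOs) in a frame of curvelets. Write $\langle f,g\rangle=\int\bar fg$, and let $(\gamma_\mu)$ be a tight frame of $L_2(\mathbb R^2)$, so that $f=\sum_\mu\langle\gamma_\mu,f\rangle\gamma_\mu$. We wish to estimate the matrix

$$T_F(\mu,\mu')=\langle\gamma_\mu,T\gamma_{\mu'}\rangle,\qquad\text{where}\quad Tf(x)=\int e^{i\Phi(x,\xi)}a(x,\xi)\hat f(\xi)\,d\xi. \tag{1}$$

Throughout, the phase $\Phi$ is real, smooth for $\xi\ne0$, positively homogeneous of degree 1 in $\xi$, and satisfies

$$|\det\Phi_{x\xi}|\ge c>0,\qquad |\partial_\xi^\alpha\partial_x^\beta\Phi|\le C_{\alpha\beta}|\xi|^{1-|\alpha|}\quad\text{for }|\alpha|+|\beta|\ge2. \tag{2}$$

The amplitude is a smooth symbol of order zero:

$$|\partial_\xi^\alpha\partial_x^\beta a|\le C_{\alpha\beta}(1+|\xi|)^{-|\alpha|}. \tag{3}$$

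When $T$ acts on a coarse scale element, we also need the low frequency condition

> **(L)** either $\Phi$ is smooth across $\xi=0$, or $a(x,\xi)=0$ for $|\xi|\le c$.

In the first case homogeneity makes $\Phi$ linear in $\xi$. The upper bounds in (2) are not written out in [2], but the theorem is false if they are omitted (Section 5).

Our proof writes a matrix entry as a single oscillatory integral and measures the gradient of its phase by a weight $W$. Integration by parts gains any power of $W$, and Taylor's formula shows that $W^4$ dominates the distance to the shifted diagonal. Decay in scale, angle and position is thus obtained at once.

We put $v^\circ=v/|v|$, and note that $|u^\circ-v^\circ|\le2|u-v|/|v|$. Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ never depend on curvelet indices.

## 2. Curvelets

We use the frames of [2–4]. An index $\mu=(j,\ell,k)$, with $j\ge0$, $0\le\ell<2^{\lfloor j/2\rfloor}$ and $k\in\mathbb Z^2$, determines

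1. a frequency $\lambda_\mu=2^j$ and a matrix $D_j=\operatorname{diag}(2^j,2^{\lfloor j/2\rfloor})$;
2. an angle $\theta_\mu=2\pi\ell\,2^{-\lfloor j/2\rfloor}$, a codirection $\xi_\mu=(\cos\theta_\mu,\sin\theta_\mu)$, and the rotation $R_\mu$ taking $\xi_\mu$ to $(1,0)$;
3. a centre $x_\mu=R_\mu^{-1}D_j^{-1}(\delta_1k_1,\delta_2k_2)$, where $\delta_1,\delta_2>0$ are fixed.

For given $(j,\ell)$ the centres form a rectangular lattice, with spacing $\asymp\lambda_\mu^{-1}$ along $\xi_\mu$ and $\asymp\lambda_\mu^{-1/2}$ across it. The directional curvelets are $\gamma_\mu(x)=\lambda_\mu^{3/4}\gamma_{(j)}(D_jR_\mu(x-x_\mu))$, with profiles $\gamma_{(j)}$ bounded in the Schwartz class. Consequently

$$\hat\gamma_\mu(\xi)=\lambda_\mu^{-3/4}e^{-ix_\mu\cdot\xi}w_\mu(\xi),\qquad |\partial^\alpha(\xi\cdot\nabla)^lw_\mu|\le C_{\alpha l}\,\lambda_\mu^{-|\alpha|/2}. \tag{4}$$

Indeed, $w_\mu$ is a bounded multiple of $\hat\gamma_{(j)}(D_j^{-1}R_\mu\xi)$, the field $\xi\cdot\nabla$ commutes with linear changes of variables, and $\|D_j^{-1}\|\lesssim\lambda_\mu^{-1/2}$.

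We call the frame *one-sided* if, as for the complex curvelets of [3],

$$|\xi|\asymp\lambda_\mu\quad\text{and}\quad|\xi^\circ-\xi_\mu|\lesssim\lambda_\mu^{-1/2}\qquad\text{on }\operatorname{supp}w_\mu. \tag{5}$$

We call it *two-sided* if, as for the real curvelets of [2,4], the support lies in the union of this wedge and its opposite.

A two-sided curvelet is the sum of two halves satisfying (4) and (5), with codirections $\pm\xi_\mu$. To obtain them, multiply $w_\mu$ by the homogeneous cutoffs $\sigma(\pm\xi_\mu\cdot\xi^\circ)$, where $\sigma$ is smooth, $\sigma(s)+\sigma(-s)=1$, and $\sigma(s)=0$ for $s\le-1/2$.

Either frame is completed by *coarse* elements $\varphi(x-x_\mu)$, where $\hat\varphi\in C_c^\infty$, $\hat\varphi(0)\neq0$ and $x_\mu=(\delta_1k_1,\delta_2k_2)$. We assign them $j=0$ and $\theta_\mu=0$. They satisfy (4) and (5), except that $|\xi|\asymp\lambda_\mu$ becomes $|\xi|\lesssim1$. In all cases $\operatorname{supp}w_\mu$ has area $O(\lambda_\mu^{3/2})$, and $1+|\xi|\asymp\lambda_\mu$ on it.

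## 3. Main result

By (2), the matrix $\Phi_{x\xi}$ and its inverse are bounded, and $\Phi_x$ and $\Phi_\xi$ are Lipschitz on $\mathbb R^2\times S^1$. Differentiating Euler's identity $\Phi=\xi\cdot\Phi_\xi$ in $x$ gives $|\Phi_x|\asymp|\xi|$.

Hadamard's theorem [7] says that a $C^1$ map of $\mathbb R^n$ to itself whose Jacobian matrix has a uniformly bounded inverse is a diffeomorphism. Hence $\phi_\mu(x)=\Phi_\xi(x,\xi_\mu)$ is a bi-Lipschitz bijection, uniformly in $\mu$. Set

$$y_\mu=\phi_\mu^{-1}(x_\mu),\qquad\tau_\mu=\Phi_x(y_\mu,\xi_\mu)^\circ. \tag{6}$$

By Euler's identity, these are the point and the direction defined in [2].

The index $\nu=t(\mu)$ has the scale of $\mu$, the codirection nearest to $\tau_\mu$, and then the centre nearest to $y_\mu$. Ties are broken arbitrarily. We only use that $\lambda_\nu=\lambda_\mu$ and

$$|\xi_\nu-\tau_\mu|+|x_\nu-y_\mu|\lesssim\lambda_\mu^{-1/2},\qquad|\xi_\nu\cdot(x_\nu-y_\mu)|\lesssim\lambda_\mu^{-1}. \tag{7}$$

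Define $t^-(\mu)$ in the same way, starting from $-\xi_\mu$. The distance between indices is

$$\omega(\mu,\nu)=2^{|j_\mu-j_\nu|}\Big(1+\min(\lambda_\mu,\lambda_\nu)\big[\,|\theta_\mu-\theta_\nu|^2+|x_\mu-x_\nu|^2+|\xi_\mu\cdot(x_\mu-x_\nu)|\,\big]\Big). \tag{8}$$

Angles are taken modulo $2\pi$ in a one-sided frame and modulo $\pi$ in a two-sided frame.

**Theorem 3.1.** *Assume (2) and (3). Let $\mu,\mu'$ be any indices, and assume (L) if $\mu'$ is coarse. In a one-sided frame, for every $N\ge0$,*

$$|T_F(\mu,\mu')|\le C_N\,\omega(\mu,t(\mu'))^{-N}. \tag{9}$$

*In a two-sided frame, (9) holds if $\Phi$ is odd in $\xi$. For general $\Phi$ it holds after adding $C_N\,\omega(\mu,t^-(\mu'))^{-N}$ to the right side.*

**Theorem 3.2.** *Assume (2), (3) and (L). In either frame, for every $0<p<\infty$,*

$$\sup_{\mu'}\sum_\mu|T_F(\mu,\mu')|^p+\sup_\mu\sum_{\mu'}|T_F(\mu,\mu')|^p<\infty. \tag{10}$$

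*The matrix $T_F$ is bounded on $\ell_p$ for all $0<p\le\infty$.*

These statements cover both readings of the hypothesis in [2] that $\Phi$ is $C^\infty$. If it includes $\xi=0$, then $\Phi$ is odd and (L) holds, so (9) is valid for all entries in the frame of [2]. If it means smoothness for $\xi\neq0$, a single diagonal in general requires complex curvelets, as in [3, Theorem 5.1].

## 4. Importance of homogeneity: the proofs

### 4.1. One integral and one weight

Suppose first that the frame is one-sided. Fix $\mu,\mu'$ and put

$$\lambda=\lambda_\mu,\qquad\lambda'=\lambda_{\mu'},\qquad\rho=\min(\lambda,\lambda'),\qquad K=\max(\lambda,\lambda')/\rho.$$

We may assume that $a$ has compact support in $x$. Indeed, multiplying $a$ by $\chi(\varepsilon x)$, with $\chi\in C_c^\infty$ and $\chi(0)=1$, preserves (3) uniformly for $0<\varepsilon\le1$. The entries converge as $\varepsilon\to0$, because $\gamma_\mu$ is integrable and $T\gamma_{\mu'}$ is bounded.

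Fourier inversion for $\gamma_\mu$ gives

$$T_F(\mu,\mu')=(2\pi)^{-2}(\lambda\lambda')^{-3/4}\int_{\mathbb R^6}e^{i\Psi}\,b\;dx\,d\xi\,d\eta, \tag{11}$$

where

$$\Psi(x,\xi,\eta)=\Phi(x,\xi)-x_{\mu'}\cdot\xi-(x-x_\mu)\cdot\eta,\qquad b=a(x,\xi)\,w_{\mu'}(\xi)\,\overline{w_\mu(\eta)}.$$

The phase $\Psi$ is smooth near the compact set $\Omega=\operatorname{supp}b$. Consider the seven vector fields

$$X_0=\xi\cdot\nabla_\xi+\eta\cdot\nabla_\eta,\qquad X=(X_1,\dots,X_6)=(\rho^{-1/2}\nabla_x,\ \rho^{1/2}\nabla_\xi,\ \rho^{1/2}\nabla_\eta).$$

Homogeneity says that $X_0\Psi=\Psi$. Define the weight $W\ge1$ by

$$\begin{aligned}W^2&=1+\sum_{k=0}^6(X_k\Psi)^2\\&=1+\Psi^2+\rho^{-1}|\Phi_x(x,\xi)-\eta|^2+\rho\,|\Phi_\xi(x,\xi)-x_{\mu'}|^2+\rho\,|x-x_\mu|^2.\end{aligned} \tag{12}$$

On $\Omega$, the numbers $1+|\Phi_x|\asymp\lambda'$ and $1+|\eta|\asymp\lambda$ differ by at most $\rho^{1/2}W$. One of them is $O(\rho)$, so both are $O(\rho W)$. Thus

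$$K\lesssim W\quad\text{on }\Omega. \tag{13}$$

**Lemma 4.1.** *For every integer $M\ge0$, $\ \big|\int e^{i\Psi}b\,\big|\le C_M\int_\Omega W^{-M}$.*

*Proof.* Say that $f$ has *order* $s$ if $|Zf|\le C_ZW^s$ on $\Omega$ for every product $Z$ of the seven fields, including the empty product. Orders add under multiplication and are preserved by each field. Since $[X_k,X_0]$ is $0$ or $X_k$, it suffices to test the products $Z=X^\kappa X_0^l$ with $\kappa\in\mathbb N^6$.

By (3) and (4), each factor of $b$ has order 0, and hence so does $b$.

We claim that $\Psi$ has order 1. We have $X^\kappa X_0^l\Psi=X^\kappa\Psi$, and for $|\kappa|\le1$ this is at most $W$ in modulus by (12). For $|\kappa|\ge2$, the polynomial terms of $\Psi$ contribute $O(1)$, and $\Phi$ contributes

$$\rho^{(|\alpha|-|\beta|)/2}\,|\partial_\xi^\alpha\partial_x^\beta\Phi|\lesssim\rho^{(|\alpha|-|\beta|)/2}\,\lambda'^{\,1-|\alpha|}\le\lambda'\rho^{-|\kappa|/2}\le K\lesssim W,$$

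where $|\alpha|+|\beta|=|\kappa|$. The first inequality is (2). It remains valid for coarse $\mu'$, since by (L) either $|\xi|\asymp1$ on $\Omega$ or $\Phi$ is linear in $\xi$. This proves the claim.

It follows that $W^2$ has order 2 and, by the chain rule, that $W^{-2}$ has order $-2$. The operator

$$L=W^{-2}\Big(1-i\sum_{k=0}^6(X_k\Psi)X_k\Big)$$

therefore has coefficients of order $-1$, and $Le^{i\Psi}=e^{i\Psi}$. The transposes of the fields are $X_0^t=-X_0-4$ and $X_k^t=-X_k$ for $k\ge1$. So $L^t$ lowers the order by one, and the lemma follows from $\int e^{i\Psi}b=\int e^{i\Psi}(L^t)^Mb$. ∎

**Lemma 4.2.** *On $\Omega$, $\ \omega(\mu,t(\mu'))\lesssim W^4$.*

*Proof.* Fix $(x,\xi,\eta)\in\Omega$. By continuity we may assume $\xi\ne0$. Put $\nu=t(\mu')$, $y=y_{\mu'}$ and $r=\rho^{-1/2}W\ge\rho^{-1/2}$. By (13), it suffices to show that each term in the bracket of (8) is $O(W^3/\rho)$.

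*Position.* Since $\phi_{\mu'}(y)=x_{\mu'}$, (5) and (12) give

$$|x-y|\lesssim|\Phi_\xi(x,\xi_{\mu'})-x_{\mu'}|\lesssim|\Phi_\xi(x,\xi)-x_{\mu'}|+|\xi^\circ-\xi_{\mu'}|\lesssim r.$$

By (12) and (7), the four points $x_\mu,x,y,x_\nu$ are therefore within $O(r)$ of one another. If $\rho=1$, this already bounds the whole bracket by $O(W^2)$. So assume $\rho>1$, in which case neither index is coarse.

*Angle.* Each of the unit vectors

$$\xi_\mu,\qquad\eta^\circ,\qquad\Phi_x(x,\xi)^\circ,\qquad\tau_{\mu'},\qquad\xi_\nu$$

is within $O(r)$ of the next. The four reasons are, in order: (5); the bound $|\Phi_x-\eta|\le\rho r\lesssim|\eta|r$; the Lipschitz bound $|\Phi_x(x,\xi^\circ)-\Phi_x(y,\xi_{\mu'})|\lesssim r$; and (7). Hence $|\theta_\mu-\theta_\nu|\lesssim r$.

*Position along the codirection.* Let $g(\xi)=\Phi(y,\xi)-x_{\mu'}\cdot\xi$. By (6), $\nabla g(\xi_{\mu'})=0$, and so $g(\xi_{\mu'})=0$ by Euler's identity. As $\nabla g$ is Lipschitz on the unit circle,

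$$|g(\xi)|\lesssim|\xi|\,|\xi^\circ-\xi_{\mu'}|^2\lesssim1. \tag{14}$$

Now expand $\Psi$ in its first variable about $x$, using $|\Psi|\le W$, $|\Psi_x|\le\rho^{1/2}W$ and $|\Psi_{xx}|\lesssim\lambda'$:

$$g(\xi)+\eta\cdot(x_\mu-y)=\Psi(y,\xi,\eta)=O\big(W+\rho^{1/2}Wr+\lambda'r^2\big)=O(KW^2)=O(W^3).$$

Since $|\eta|\gtrsim\rho$, we get $|\eta^\circ\cdot(x_\mu-y)|\lesssim W^3/\rho$. By the two previous steps and (7),

$$\xi_\mu\cdot(x_\mu-x_\nu)=\eta^\circ\cdot(x_\mu-y)+\xi_\nu\cdot(y-x_\nu)+O(r^2)=O(W^3/\rho).\qquad∎$$

### 4.2. Proof of Theorem 3.1

By (12),

$$W^{-6}\le\big(1+\rho^{-1}|\eta-\Phi_x(x,\xi)|^2\big)^{-3/2}\big(1+\rho|x-x_\mu|^2\big)^{-3/2}.$$

Integrating in $\eta$, then in $x$, then over $\xi\in\operatorname{supp}w_{\mu'}$ gives $\int_\Omega W^{-6}\lesssim\rho\cdot\rho^{-1}\cdot\lambda'^{\,3/2}$. Write $\omega=\omega(\mu,t(\mu'))$, so that $\omega\ge K$, and take $M\ge4(N+1)+6$. Then (11) and the two lemmas yield

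$$|T_F(\mu,\mu')|\lesssim(\lambda\lambda')^{-3/4}\,\omega^{-N-1}\int_\Omega W^{-6}\lesssim(\lambda'/\lambda)^{3/4}\,\omega^{-N-1}\le\omega^{-N}.$$

This is (9) for one-sided frames.

Of the curvelets and the index map we have used only (4), (5) and (7), so the estimate applies to the halves of two-sided curvelets. Taking angles modulo $\pi$ can only decrease $\omega$, and makes it invariant under reversal of either codirection. Summing over the at most four pairs of halves gives the bound with $t$ and $t^-$.

If $\Phi$ is odd, reversing $\xi_{\mu'}$ fixes $y_{\mu'}$ and reverses $\tau_{\mu'}$. The second half then satisfies (7) with $(x_\nu,-\xi_\nu)$, where $\nu=t(\mu')$, so $t$ alone suffices. ∎

### 4.3. Proof of Theorem 3.2

Only counting remains. Fix either argument of $\omega$, and suppose $\omega(\mu,\nu)\le B$. The bracket $d$ in (8) satisfies $\max(\lambda_\mu,\lambda_\nu)\,d\le B$. Also

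$$|\xi_\nu\cdot(x_\mu-x_\nu)|\le|\xi_\mu\cdot(x_\mu-x_\nu)|+|\theta_\mu-\theta_\nu|\,|x_\mu-x_\nu|\le d.$$

The free index thus has $O(B)$ possible scales, then $O(B^{1/2})$ possible angles, and then $O(B\cdot B^{1/2})$ possible centres. This makes $O(B^3)$ choices in all. Summing over dyadic $B$,

$$\sup_\nu\sum_\mu\omega(\mu,\nu)^{-4}+\sup_\mu\sum_\nu\omega(\mu,\nu)^{-4}<\infty. \tag{15}$$

Next we show that each $\nu$ has $O(1)$ preimages under $t$. Put $\lambda=\lambda_\nu$ and suppose $t(\mu)=\nu$. By Euler's identity, the circle map $G(e)=\Phi_x(x_\nu,e)^\circ$ has angular derivative $\det\Phi_{x\xi}/|\Phi_x|^2$, of modulus $\asymp1$. By (7), $|G(\xi_\mu)-\xi_\nu|\lesssim\lambda^{-1/2}$. So $\xi_\mu$ lies in $O(1)$ arcs of length $O(\lambda^{-1/2})$, and takes $O(1)$ values.

Each value determines $\phi_\mu$. By (7) we have $|x_\mu-\phi_\mu(x_\nu)|\lesssim\lambda^{-1/2}$ and

$$|\xi_\mu\cdot(x_\mu-\phi_\mu(x_\nu))|=|\Phi(y_\mu,\xi_\mu)-\Phi(x_\nu,\xi_\mu)|\lesssim|\tau_\mu\cdot(y_\mu-x_\nu)|+\lambda^{-1}\lesssim\lambda^{-1}.$$

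This leaves $O(1)$ lattice points $x_\mu$. The same argument applies to $t^-$.

Theorem 3.1 with $Np\ge4$, together with (15), now gives (10). For $p\le1$, boundedness on $\ell_p$ follows from the column bound and $|u+v|^p\le|u|^p+|v|^p$. For $1\le p\le\infty$, it follows from (10) with exponent 1 by Schur's test. ∎

## 5. Discussion

**The provisos cannot be dropped.** In the following examples $a=(2\pi)^{-2}$ and $T$ is unitary.

*Uniform bounds.* Let $\Phi=(x_1+x_2^2)\xi_1+x_2\xi_2$, so that $\det\Phi_{x\xi}=1$ and $Tf(x)=f(x_1+x_2^2,x_2)$. Estimates (9) and (15) would give

$$\|\nabla T\gamma_{\mu'}\|_2\lesssim\sum_\mu\lambda_\mu|T_F(\mu,\mu')|\lesssim\lambda_{\mu'}.$$

But $\|\partial_2T\gamma_{\mu'}\|_2=\|(2x_2\partial_1+\partial_2)\gamma_{\mu'}\|_2$ is unbounded as the centre varies at fixed scale and angle.

*Low frequencies.* Let $\Phi=x\cdot\xi+|\xi|$. Then (2) and (3) hold, but (L) does not. Since $\|(1+|x|)\gamma_\mu\|_1\lesssim1+|x_\mu|$, rapid decay of the column of $\varphi$ would make $(1+|x|)T\varphi$ integrable. Then $e^{i|\xi|}\hat\varphi(\xi)$ would be $C^1$, which is false at the origin.

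*The second diagonal.* Keep this phase and take real curvelets, whose halves have norm $\asymp1$. The centres of $t(\mu')$ and $t^-(\mu')$ are at distance $2+o(1)$ as $\lambda_{\mu'}\to\infty$. By Section 4.2, (15) and Parseval's relation, the image of the second half of $\gamma_{\mu'}$ has a coefficient of size $\asymp1$ at some $\mu$ with $\omega(\mu,t^-(\mu'))\lesssim1$. For this $\mu$ we have $\omega(\mu,t(\mu'))\gtrsim\lambda_{\mu'}$. The first half therefore contributes $o(1)$, and (9) fails.

**Other amplitudes.** For a symbol of order $m$, apply Lemma 4.1 to $\lambda'^{\,-m}b$. Theorem 3.1 then holds with the extra factor $\lambda_{\mu'}^m$. One may also weaken (3) to

$$|\partial_\xi^\alpha\partial_x^\beta(\xi\cdot\nabla_\xi)^la|\le C_{\alpha\beta l}(1+|\xi|)^{(|\beta|-|\alpha|)/2}.$$

A product of $n$ fields applied to $b$ is then $O(K^{n/2})$. Since $(L^t)^M$ differentiates $b$ at most $M$ times, (13) gives Lemma 4.1 with $W^{-M/2}$ in place of $W^{-M}$, which is enough.

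**Earlier work.** The parabolic distance, and estimates of this kind for FIOs, go back to Smith [10,11]. The proof of Candès and Demanet [3] factors the action of $T$ on a curvelet into a pseudodifferential part and a change of variables. It passes through curvelet molecules, a decomposition into compactly supported atoms, and almost orthogonality estimates. A summability bound like (15) is also found there. Guo and Labate [6] proved the analogous theorem for shearlets.

The closest argument known to us is that of Hassell, Portal and Rozendaal [8, Theorem 5.1]. They treat continuous wave packet transforms in any dimension, with amplitudes of the wider type just described. The direct estimation of the oscillatory integral and the use of radial derivatives are already in their work. Their bound is assembled from a series of integrations by parts, which they describe as the most technical part of their paper.

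Three other ingredients are borrowed. Operators of the form $L$ are classical; see for instance [1]. Estimate (14) is the linearization of the phase on a parabolic wedge used by Seeger, Sogge and Stein [9]. The first two steps of Lemma 4.2 are a homogeneous version of the comparison made by Cordero, Nicola and Rodino for Gabor frames [5, Lemma 3.1].

What this Note adds is the choice of the seven fields, and the observation that $\Psi$ has order one with respect to the weight they define. The identity $X_0\Psi=\Psi$ disposes of all radial derivatives of the phase, and (13) absorbs all other higher derivatives, however far apart the two scales are. One operator $L$ therefore serves for every pair of indices. The integral is never split into regions, no coordinates adapted to either curvelet are needed, and the canonical transformation enters only through the pointwise Lemma 4.2.

## References

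[1] K. Asada, D. Fujiwara, On some oscillatory integral transformations in $L^2(\mathbb R^n)$, Japan. J. Math. 4 (1978) 299–361.

[2] E. Candès, L. Demanet, Curvelets and Fourier Integral Operators, C. R. Acad. Sci. Paris, Ser. I 336 (2003) 395–398.

[3] E. Candès, L. Demanet, The curvelet representation of wave propagators is optimally sparse, Comm. Pure Appl. Math. 58 (2005) 1472–1528; arXiv:math/0407210.

[4] E. Candès, D. Donoho, New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities, Comm. Pure Appl. Math. 57 (2004) 219–266.

[5] E. Cordero, F. Nicola, L. Rodino, Time-frequency analysis of Fourier integral operators, Commun. Pure Appl. Anal. 9 (2010) 1–21; arXiv:0710.3652.

[6] K. Guo, D. Labate, Representation of Fourier integral operators using shearlets, J. Fourier Anal. Appl. 14 (2008) 327–371.

[7] J. Hadamard, Sur les transformations ponctuelles, Bull. Soc. Math. France 34 (1906) 71–84.

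[8] A. Hassell, P. Portal, J. Rozendaal, Off-singularity bounds and Hardy spaces for Fourier integral operators, Trans. Amer. Math. Soc. 373 (2020) 5773–5832; arXiv:1811.11376.

[9] A. Seeger, C. Sogge, E. Stein, Regularity properties of Fourier integral operators, Ann. of Math. 134 (1991) 231–251.

[10] H. Smith, A Hardy space for Fourier integral operators, J. Geom. Anal. 8 (1998) 629–653.

[11] H. Smith, A parametrix construction for wave equations with $C^{1,1}$ coefficients, Ann. Inst. Fourier (Grenoble) 48 (1998) 797–835.
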